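# The Re-weighted Method for Calibrated Multi-Task Learning Almost Always Finds a Local Minimizer

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The NC-CMTL model of Nie, Hu and Li combines a square-root loss with a non-convex low rank regularizer. Their main theorem says that limit points of a re-weighted method are stationary. Its proof needs a differentiable objective and gives no rate. This paper analyzes the same iteration, with a vanishing smoothing parameter, on the original non-smooth problem. For every data set, all limit points are stationary. For almost every data set, the whole sequence converges, and from almost every initial point its limit is a strict local minimizer. In that case we determine the exact order of the error at non-smooth limits. We also show that a linear combination of iterates reaches accuracy $\delta$ within $O(\log^{2+\eta}(1/\delta))$ iterations, for any fixed $\eta>0$. No damping, injected noise, null space property or sample size condition is used.

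## CCS CONCEPTS

• **Computing methodologies** → **Multi-task learning**; • **Mathematics of computing** → **Nonconvex optimization**

## KEYWORDS

Multi-Task Learning, Calibration, Re-weighted Least Squares, Saddle Points.

## 1 INTRODUCTION

Related regression tasks can be learned together by asking their coefficient vectors to lie near a common subspace. Given designs $X_i\in\mathbb R^{n_i\times d}$ and targets $y_i\in\mathbb R^{n_i}$ for $K$ tasks, the NC-CMTL model [19] estimates $W=(w_1,\dots,w_K)\in\mathbb R^{d\times K}$ by minimizing
$$P(W)=\sum_{i=1}^K\|X_iw_i-y_i\|+\mu\sum_j\log(1+\sigma_j(W)),\qquad \mu>0. \tag{1}$$
The solver in [19] alternates one eigenvalue decomposition with $K$ ridge regressions. Theorems 1–3 of that paper assert that the objective decreases, that successive differences vanish, and that a limit point is stationary.

Three issues remain. First, the proof differentiates $P$. It therefore does not cover low rank solutions or exactly fitted tasks, which are the cases the model is designed for. Second, vanishing differences do not imply convergence, and a stationary point can be a saddle. Third, the speed of convergence is left open [19, Sect. 5.3]. Our contributions address all three.

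- **Every data set.** With suitably vanishing smoothing $\varepsilon_t$, all limit points are stationary for (1) itself, and the objective values converge at the rate $o(t^{-1/3})$ (Theorem 1).
- **Almost every data set.** The iterates converge from every start (Theorem 2). From almost every start, the limit $W^*$ is a strict local minimizer and $W^t=W^*+\varepsilon_tZ+o(\varepsilon_t)$ for a matrix $Z$ (Theorem 3, the main result).
- **High accuracy.** In the setting of Theorem 3, extrapolation gives a polylogarithmic iteration count (Theorem 4).

Sect. 2 reviews earlier work and the smoothed model, and Sect. 3 describes the iteration. The analysis is in Sect. 4, the complexity bound is in Sect. 5, and Sect. 6 concludes.

**Notation:** Table 1 collects the main symbols. The numbers $d,K,n_i,\mu$ are arbitrary and fixed. "Almost every" refers to Lebesgue measure, and a data set is the tuple $(X_i,y_i)_{i\le K}$. Positive constants $c,C$ may change from line to line. They may depend on the data, the schedule and the start, but not on $t$ or $\varepsilon$.

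**Table 1: Main notation**

| Notation | Description |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean or Frobenius norm |
| $\lVert\cdot\rVert_{\rm op}$, $\lVert\cdot\rVert_*$ | Operator norm, nuclear norm |
| $\lVert\zeta\rVert_Q$ | $\langle\zeta,Q\zeta\rangle^{1/2}$ |
| $\mathrm DF$, $L^*$ | Derivative of $F$, adjoint of $L$ |
| $P_\varepsilon$, $T_\varepsilon$ | Smoothed objective, iteration map |
| $\Delta_t$ | $\varepsilon_t-\varepsilon_{t+1}$ |

## 2 RELATED WORK AND SMOOTHED MODEL

### 2.1 Formulation and Related Work

We treat the regularizer and the losses alike. Define blocks and scalar functions by
$$A_0=W,\quad \varphi_0(s)=\mu\log(1+s),\qquad A_i=(X_iw_i-y_i)^T,\quad\varphi_i(s)=s\quad(1\le i\le K).$$
Then $P=\sum_{b=0}^K\operatorname{Tr}\varphi_b((A_bA_b^T)^{1/2})$. Let $L_b$ be the linear part of $W\mapsto A_b$, and let $\mu_b=\varphi_b'(0)$.

Matrix re-weighting was developed in [1, 10, 17]. With several non-smooth terms, Lu, Lin and Yan [16] proved stationarity of limit points for a smoothed problem. Convergence of the whole sequence to a stationary point is known for a proximal variant with fixed smoothing [22], and for a thresholded variant with square-root loss and group penalties [21]. Kümmerle, Masak and Stöger [12] obtain explicit linear rates for constrained nuclear norm minimization. Their problem is convex and satisfies a null space property, so their result is complementary to ours.

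The closest work on saddle points is by Bai, Hu, Wang and Yang [3]. They show that damped re-weighted methods avoid strict saddles for a smooth loss and a separable penalty. For weakly convex functions, avoidance is known for relaxed proximal methods [7] and noisy subgradient methods [4, 8]. Muşat and Boumal [18] treat time-varying maps whose linearizations contract and expand along fixed subspaces.

These results do not cover the present iteration. Both terms of (1) are non-smooth, and the weights become unbounded in directions that move with $W$. Moreover, the iteration map depends on $W$ only through $WW^T$ and $K$ residual norms. Its Jacobian is thus singular everywhere when $dK>d(d+1)/2+K$.

Several of our tools are borrowed: active manifolds [14], genericity through Sard's theorem [20], indefinite Lyapunov functions on pairs of orbits [15], and extrapolation along a smooth solution path [9]. Bach [2] applied the last of these to convex smoothing.

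### 2.2 Smoothed Model

For $\varepsilon\ge0$ put
$$S_b=(A_bA_b^T+\varepsilon^2I)^{1/2},\qquad P_\varepsilon(W)=\sum_b\operatorname{Tr}\varphi_b(S_b).$$
This is the smoothing of [19, footnote 1], with its two constants set to $\varepsilon^2$ and $\varepsilon$. We have $P_0=P$ and
$$0\le\partial_\varepsilon P_\varepsilon\le K+\mu d. \tag{2}$$
The parameter has to vanish if (1) is to be solved. For example, when $\mu<1$ the only stationary point of $|w-1|+\mu\log(1+|w|)$ is $w=1$, while $P_\varepsilon'(1)>0$ for all $\varepsilon>0$.

The function $\varphi_0(s)+\mu s^2/2$ is convex and increasing, so its sum over the singular values of $[W,\varepsilon I]$ is convex in $W$ [13]. Hence $P_\varepsilon+\frac\mu2\|\cdot\|^2$ is convex for all $\varepsilon\ge0$. We write $\partial P(W)=\partial(P+\frac\mu2\|\cdot\|^2)(W)-\mu W$ and call $W$ *stationary* if $0\in\partial P(W)$. Equivalently, all directional derivatives of $P$ at $W$ are non-negative. For $\varepsilon>0$,
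$$P_\varepsilon(V)\ge P_\varepsilon(W)+\langle\nabla P_\varepsilon(W),V-W\rangle-\tfrac\mu2\|V-W\|^2. \tag{3}$$
Taking limits in (3) gives
$$W_j\to W,\quad \varepsilon_j\to0,\quad \nabla P_{\varepsilon_j}(W_j)\to0\quad\Longrightarrow\quad 0\in\partial P(W). \tag{4}$$

## 3 OPTIMIZE THE MODEL

Let $\pi(W)=(A_bA_b^T)_b$. For a tuple $\Theta=(\Theta_b)_b$ of positive definite weights, define
$$\Psi(\Theta)=\arg\min_W\langle\Theta,\pi(W)\rangle,\qquad Q=\sum_bL_b^*\Theta_bL_b\succ0.$$
The weights at $W$ are $\Theta_\varepsilon(W)=(\varphi_b'(S_b)S_b^{-1})_b$, and the iteration map is $T_\varepsilon=\Psi\circ\Theta_\varepsilon$. For $\varepsilon>0$ it is analytic and semialgebraic, jointly in $W$ and the data. Algorithm 1 differs from the implemented update of [19] only in letting $\varepsilon$ vary.

> **Algorithm 1** Re-weighted method with vanishing smoothing
>
> **Input:** The data, a start $W^0$ and a schedule $(\varepsilon_t)$.
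>
> **For** $t=0,1,\dots$:
> 1. Set $S=(W^t(W^t)^T+\varepsilon_t^2I)^{1/2}$ and $\Theta_0=\mu(S+S^2)^{-1}$.
> 2. Set $\Theta_i=(\|X_iw_i^t-y_i\|^2+\varepsilon_t^2)^{-1/2}$ for each task.
> 3. Set $w_i^{t+1}=(\Theta_iX_i^TX_i+\Theta_0)^{-1}\Theta_iX_i^Ty_i$ for each task.

A schedule is *admissible* if it is positive, non-increasing, tends to zero and satisfies $\Delta_t=o(\varepsilon_t^2)$. Then $1/\varepsilon_{t+1}-1/\varepsilon_t\to0$, and so $\sum_t\varepsilon_t=\infty$. Examples are $(t+1)^{-\alpha}$ for $0<\alpha<1$, and $\log(t+3)/(t+3)$.

With $Q$ built from $\Theta_\varepsilon(W)$, put
$$\gamma_\varepsilon(W)=\|\nabla P_\varepsilon(W)\|,\qquad\nu_\varepsilon(W)=\|\nabla P_\varepsilon(W)\|_{Q^{-1}}.$$
Their values at $(W^t,\varepsilon_t)$ are written $\gamma_t,\nu_t$.

**Lemma 1.** *We have $T_\varepsilon(W)=W-Q^{-1}\nabla P_\varepsilon(W)$, $\nabla^2P_\varepsilon(W)\preceq Q$, and*
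$$P_\varepsilon(T_\varepsilon(W))\le P_\varepsilon(W)-\tfrac12\nu_\varepsilon(W)^2. \tag{5}$$
*For bounded $W$ and $\varepsilon$,*
$$cI\preceq Q\preceq C\varepsilon^{-1}I,\qquad c\sqrt\varepsilon\,\gamma_\varepsilon\le\nu_\varepsilon\le C\gamma_\varepsilon,\qquad\|T_\varepsilon(W)-W\|\le C\nu_\varepsilon. \tag{6}$$

*Proof.* This is the usual majorization argument. Let $\psi_b(\lambda)=\varphi_b(s)$ with $s=\sqrt{\lambda+\varepsilon^2}$. Then $\psi_b'=\varphi_b'(s)/(2s)$ and $\psi_b''=(s\varphi_b''-\varphi_b')/(4s^3)<0$. Write $P_\varepsilon=\Phi\circ\pi$, where $\Phi(B)=\sum_b\operatorname{Tr}\psi_b(B_b)$.

In an eigenbasis of $B_b$, the Hessian of $\Phi$ multiplies each entry by a divided difference of $\psi_b'$. It is therefore negative definite. Since $\Theta_\varepsilon=2\nabla\Phi\circ\pi$, concavity gives
$$P_\varepsilon(W+V)\le P_\varepsilon(W)+\langle\nabla P_\varepsilon(W),V\rangle+\tfrac12\|V\|_Q^2.$$
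The right side is $\frac12\langle\Theta_\varepsilon(W),\pi(W+V)\rangle$ plus a constant, which proves the first three claims. For (6), use $cI\preceq\Theta_b\preceq C\varepsilon^{-1}I$ and $L_0=I$. □

For an admissible schedule, (2) and (5) show that $P_{\varepsilon_t}(W^t)$ decreases to a limit $P^*$. The iterates are bounded because $P$ is coercive. Thus
$$E_t:=P_{\varepsilon_t}(W^t)-P^*\downarrow0,\qquad E_t-E_{t+1}\ge\tfrac12\nu_t^2\ge c\varepsilon_t\gamma_t^2+c\|W^{t+1}-W^t\|^2. \tag{7}$$

## 4 THEORETICAL ANALYSIS

Six lemmas precede the theorems. Schedules are admissible throughout. Inequality (7) gives only $\liminf\gamma_t=0$, so the first task is to exclude rare visits to non-stationary points.

**Lemma 2.** *Let $1<p\le2$. Suppose that $E_t\le C_0(\gamma_t+\sqrt{\varepsilon_t})^p$ for all $t$ and that $\Delta_t=o(\varepsilon_t^{3-p/2})$. Then $E_t=O(\varepsilon_t^{p/2})$, and every limit point is stationary.*

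*Proof.* Put $\rho_t=E_t/\varepsilon_t^{p/2}$. If $\rho_t\ge2^pC_0$, then $\gamma_t\ge\sqrt{\varepsilon_t}$, and so $\gamma_t^2=\gamma_t^p\gamma_t^{2-p}\ge cE_t\varepsilon_t^{1-p/2}$. In this case (7) gives $E_{t+1}\le(1-c\varepsilon_t^{2-p/2})E_t$. Since $(\varepsilon_t/\varepsilon_{t+1})^{p/2}=1+o(\varepsilon_t^{2-p/2})$, we get $\rho_{t+1}\le\rho_t$ for large $t$. In every case $\rho_{t+1}\le2\rho_t$ for large $t$. Hence $\rho_t$ is bounded, and $E_t=o(\sqrt{\varepsilon_t})$.

Suppose that a limit point $\bar W$ is not stationary. By (4), there is a ball around $\bar W$ on which $\gamma_\varepsilon\ge c$ for all small $\varepsilon$. Take $t\to\infty$ along a subsequence with $W^t\to\bar W$, and let $m=\lceil\varepsilon_t^{-1/2}\rceil$. By (7) and Cauchy–Schwarz, the next $m$ steps have total length at most $C\sqrt{mE_t}\to0$. They therefore stay in the ball. Admissibility gives $\varepsilon_j\ge\varepsilon_t/2$ during these steps. Now (7) yields $E_t\ge cm\varepsilon_t\ge c\sqrt{\varepsilon_t}$, a contradiction. □

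We next describe $P_\varepsilon$ near a point $W^*$. Suppose that block $b$ has rank $k_b$ there. For nearby $A_b$, the leading $k_b$-dimensional left and right singular subspaces depend analytically on $A_b$. Choose analytic orthonormal frames $U,V$ for them and $U_\perp,V_\perp$ for their complements. Put $N_b=U_\perp^TA_bV_\perp$ and $N=(N_b)_b$.

In the frame $[U,U_\perp]$, the matrix $A_bA_b^T$ is block diagonal. Its first block is positive definite and its second is $N_bN_b^T$. Consequently
$$P_\varepsilon(W)=a(W,\varepsilon)+\sum_b\operatorname{Tr}\varphi_b\big((N_bN_b^T+\varepsilon^2I)^{1/2}\big), \tag{8}$$
where $a$ is analytic near $(W^*,0)$ and even in $\varepsilon$. Empty matrices are allowed. The tuple $N$ is non-empty exactly when $\operatorname{rank}W^*<\min(d,K)$ or some residual vanishes.

At $\varepsilon=0$ the sum in (8) equals $\sum_b\mu_b\|N_b\|_*+O(\|N\|^2)$. So $W^*$ is stationary if and only if there is a multiplier $\Lambda$ with $\|\Lambda_b\|_{\rm op}\le\mu_b$ such that
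$$\mathcal L:=a(\cdot,0)+\langle\Lambda,N\rangle\quad\text{satisfies}\quad\nabla\mathcal L(W^*)=0.$$
We call $W^*$ *regular* if such a multiplier also satisfies the following two conditions.

- **(R1)** $\|\Lambda_b\|_{\rm op}<\mu_b$ for all $b$, and $\Lambda\ne0$ if $N$ is non-empty.
- **(R2)** The matrix $\begin{pmatrix}\nabla^2\mathcal L&\mathrm DN^*\\ \mathrm DN&0\end{pmatrix}$ is invertible at $W^*$.

**Lemma 3.** *For almost every data set, all stationary points are regular.*

*Proof.* Regard $A=(A_b)_b$ as a free variable of dimension $m=dK+\sum_in_i$. Fix one of the finitely many rank patterns. Let $\mathcal G$ be the set of pairs $(A,G)$ in which $A$ has this pattern and
$$G_b=U\varphi_b'(\Sigma)V^T+U_\perp\Lambda_bV_\perp^T.$$
Here $A_b=U\Sigma V^T$ is a compact singular value decomposition and $\Lambda_b$ is arbitrary. Locally $\mathcal G$ is parametrized by $(A,\Lambda)\mapsto(A,\nabla_A\mathcal L)$ with $N(A)=0$. It is a smooth semialgebraic manifold of dimension $m$, and it does not depend on the data.

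Let $\mathcal G'$ be the part where all $\|\Lambda_b\|_{\rm op}\le\mu_b$ but (R1) fails. It is semialgebraic of dimension less than $m$, and hence a finite union of smooth manifolds of dimension less than $m$ [5].

A stationary point and its multiplier give a zero on $\mathcal G$ of the map
$$\Xi=\big(A_i^T-X_i\operatorname{col}_iA_0+y_i,\ \ \operatorname{col}_iG_0+X_i^TG_i^T\big)_{i=1}^K\in\mathbb R^m.$$
Suppose that $G_i=0$ at a zero, for some $i\ge1$. Then $A_i=0$ and $\operatorname{col}_iG_0=0$. Since $U^TG_0=\varphi_0'(\Sigma)V^T$, the $i$-th columns of $V^T$ and $A_0$ vanish, and so $y_i=0$. We discard this null set of data.

Where $G_1,\dots,G_K$ are all non-zero, the derivative of $\Xi$ in the data is onto: $X_i$ controls the second component, and $y_i$ then controls the first. The parametric transversality theorem [11] now says that, for almost every data set, $0$ is a regular value of $\Xi$ on this part of $\mathcal G$ and of each piece of $\mathcal G'$. By dimension there are no zeros on $\mathcal G'$, which is (R1). At the remaining zeros, $\mathrm D\Xi$ is injective on the tangent space of $\mathcal G$.

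Let $(\dot W,\dot\Lambda)$ be in the kernel of the matrix in (R2). By the second row, $\dot A=(L_b\dot W)_b$ is tangent to $\{N=0\}$. Hence $(\dot A,\dot\Lambda)$ defines a tangent vector of $\mathcal G$. By the first row and the definition of $\dot A$, this vector lies in $\ker\mathrm D\Xi$. Thus $\dot W=0$ and $\dot\Lambda=0$. □

In Lemmas 4–6, $W^*$ is a regular stationary point. By (R2), $\mathrm DN(W^*)$ is onto. We can therefore complete $N$ to an analytic chart $\chi(W)=(x,N)$ with $\chi(W^*)=0$. Write $\tilde P_\varepsilon=P_\varepsilon\circ\chi^{-1}$ and $f(x)=\tilde P_0(x,0)$. In this chart $\nabla f(0)=0$, and $\nabla_Na=-\Lambda$ at the origin. The Hessian $\nabla^2f(0)$ represents $\nabla^2\mathcal L$ on $\ker\mathrm DN$, so it is invertible by (R2). For a chart vector $\omega=(\omega_x,\omega_N)$, define
$$\|\omega\|_\varepsilon^2=\|\omega_x\|^2+\|\omega_N\|^2/\varepsilon.$$

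**Lemma 4.** *There are an open neighborhood $\mathcal U$ of $W^*$ and a curve $(x(\varepsilon),z(\varepsilon))$, analytic at $0$, with the following properties. Put*
$$W(\varepsilon)=\chi^{-1}(x(\varepsilon),\varepsilon z(\varepsilon)),\qquad H_\varepsilon=\nabla^2\tilde P_\varepsilon(\chi(W(\varepsilon))),\qquad q_\varepsilon(\omega)=\langle\omega,H_\varepsilon\omega\rangle,$$
$$u_\varepsilon(W)=(x-x(\varepsilon),\,N/\varepsilon-z(\varepsilon)),\qquad h_\varepsilon(W)=P_\varepsilon(W)-P_\varepsilon(W(\varepsilon)).$$
*Then, for $W\in\mathcal U$ and small $\varepsilon>0$:*

*(a) $W(0)=W^*$ and $\nabla P_\varepsilon(W(\varepsilon))=0$. If $N$ is non-empty, then $W'(0)\neq0$.*

*(b) $\|H_\varepsilon\omega\|\ge c\|\omega\|_\varepsilon$ and $c\|\omega\|_\varepsilon^2-C\|\omega\|^2\le q_\varepsilon(\omega)\le C\|\omega\|_\varepsilon^2$. The term $C\|\omega\|^2$ can be dropped if $\nabla^2f(0)\succ0$. For $\tau\in[\varepsilon/2,\varepsilon]$, we have $|q_\tau(\omega)-q_\varepsilon(\omega)|\le C\frac{\varepsilon-\tau}\varepsilon\|\omega\|_\varepsilon^2$.*

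*(c) If $\|u_\varepsilon(W)\|\le c$, then*
$$|\langle\zeta,(\nabla^2\tilde P_\varepsilon(\chi(W))-H_\varepsilon)\omega\rangle|\le C\|u_\varepsilon(W)\|\,\|\zeta\|_\varepsilon\|\omega\|_\varepsilon.$$

*(d) If $\gamma_\varepsilon(W)\le c$, then $\|u_\varepsilon(W)\|\le C\gamma_\varepsilon(W)$.*

*(e) $|h_\varepsilon(W)|\le C\gamma_\varepsilon(W)^2$, and $|\partial_\tau h_\tau(W)|\le C\big(\gamma_\varepsilon(W)+\frac{\tau-\varepsilon}\varepsilon\big)$ for $\tau\in[\varepsilon,2\varepsilon]$.*

*Proof.* The convex function $\operatorname{Tr}(zz^T+I)^{1/2}$ has gradient $M(z)=(zz^T+I)^{-1/2}z$. This is a diffeomorphism onto the open unit ball of the operator norm, with inverse $\zeta\mapsto(I-\zeta\zeta^T)^{-1/2}\zeta$. Hence the Hessian of the function is positive definite. By (R1) we may set $z_b^*=M^{-1}(\Lambda_b/\mu_b)$.

Substitute $N=\varepsilon z$ in (8). The sum becomes $\sum_b\operatorname{Tr}\varphi_b(\varepsilon(z_bz_b^T+I)^{1/2})$, which is analytic across $\varepsilon=0$. Therefore
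$$\tilde P_\varepsilon(x,\varepsilon z)=f(x)+\varepsilon g(x,z,\varepsilon),\qquad g(0,z,0)=\sum_b\mu_b\operatorname{Tr}(z_bz_b^T+I)^{1/2}-\langle\Lambda,z\rangle,$$
with $g$ analytic near $(0,z^*,0)$. Differentiation in the variables $(x,N,\varepsilon)$ gives
$$\nabla\tilde P_\varepsilon=\Gamma:=(\nabla f+\varepsilon g_x,\ g_z),\qquad\partial_\varepsilon\tilde P_\varepsilon=g+\varepsilon g_\varepsilon-\langle z,g_z\rangle, \tag{9}$$
$$\nabla^2\tilde P_\varepsilon=\begin{pmatrix}\nabla^2f+\varepsilon g_{xx}&g_{xz}\\ g_{zx}&g_{zz}/\varepsilon\end{pmatrix}. \tag{10}$$

At $(0,z^*,0)$ we have $\Gamma=0$. There $\mathrm D_{(x,z)}\Gamma$ is block triangular, with invertible diagonal blocks $\nabla^2f(0)$ and $g_{zz}\succ0$. The implicit function theorem gives the curve. Since $\mathrm DN\,W'(0)=z^*$, part (a) follows from (R1).

The identity $H_\varepsilon\omega=\mathrm D_{(x,z)}\Gamma\,(\omega_x,\omega_N/\varepsilon)$ gives the first bound in (b). The rest of (b), and (c), follow from (10), because $g_{zz}\succeq cI$ and the derivatives of $f$ and $g$ are bounded and Lipschitz near $(0,z^*,0)$.

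For (d), the following identity holds for every $z=N/\varepsilon$, however large:
$$\nabla_{N_b}\tilde P_\varepsilon=\nabla_{N_b}a+\varphi_b'\big((N_bN_b^T+\varepsilon^2I)^{1/2}\big)M(z_b).$$
As $(W,\varepsilon,\gamma_\varepsilon(W))\to(W^*,0,0)$, it forces $\mu_bM(z_b)\to\Lambda_b$, and so $z\to z^*$. For small $\mathcal U$, $\varepsilon$ and $\gamma_\varepsilon$, the point $(x,z)$ thus lies in a neighborhood on which $\Gamma(\cdot,\cdot,\varepsilon)$ has a uniformly Lipschitz inverse. This proves (d).

For (e), note that $\partial_\tau h_\tau(W)=(\partial_\tau P_\tau)(W)-(\partial_\tau P_\tau)(W(\tau))$ by (a). Both left sides in (e) are bounded, so we may assume that the right sides are small. Let $\omega=\chi(W)-\chi(W(\varepsilon))$. Then $\|\omega\|_\varepsilon\le\|u_\varepsilon\|$, and Taylor's formula with (c) gives
$$h_\varepsilon(W)=\tfrac12q_\varepsilon(\omega)+O(\|u_\varepsilon\|\,\|\omega\|_\varepsilon^2). \tag{11}$$
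With (b) and (d), this proves the first bound. For the second, (9) gives $|\partial_\tau h_\tau|\le C\|u_\tau\|\le C(\|u_\varepsilon\|+(\tau-\varepsilon)/\varepsilon)$. □

The iterates follow this curve closely, even when $W^*$ is a saddle.

**Lemma 5.** *If $W^t\to W^*$, then $\nu_t=o(\varepsilon_t)$ and $h_t:=h_{\varepsilon_t}(W^t)=o(\varepsilon_t^2)$.*

*Proof.* Apply (5), and then integrate the second bound of Lemma 4(e) over $[\varepsilon_{t+1},\varepsilon_t]$. For large $t$,
$$h_{t+1}\le h_t-\tfrac12\nu_t^2+C\Delta_t(\gamma_{t+1}+\Delta_t/\varepsilon_t)\le h_t-\tfrac12\nu_t^2+\tfrac14\nu_{t+1}^2+o(\varepsilon_t^3).$$
The last step uses $\gamma_{t+1}\le C\nu_{t+1}/\sqrt{\varepsilon_t}$, Young's inequality and $\Delta_t^2/\varepsilon_t=o(\varepsilon_t^3)$.

Put $k_t=h_t-\nu_t^2/4$. Then $k_t\to0$, and $\varepsilon_t|k_t|\le C\nu_t^2$ by Lemma 4(e) and (6). Hence
$$k_{t+1}\le k_t-\tfrac14\nu_t^2+o(\varepsilon_t^3)\le k_t-c\varepsilon_t|k_t|+o(\varepsilon_t^3). \tag{12}$$
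Since $\varepsilon_t^2/\varepsilon_{t+1}^2=1+o(\varepsilon_t)$, the ratio $\rho_t=k_t/\varepsilon_t^2$ satisfies
$$\rho_{t+1}\le\rho_t-c\varepsilon_t|\rho_t|+o(\varepsilon_t).$$

Fix $\eta>0$. For large $t$, the ratio drops by at least $c\eta\varepsilon_t$ whenever $|\rho_t|\ge\eta$, and it never rises by more than $o(1)$ in one step. Since $\sum\varepsilon_t=\infty$, we get $\limsup\rho_t\le\eta$.

If $\rho_t\le-\eta$ at some large $t$, this persists for all later times. By (12), $k_j$ is then negative and non-increasing from that time on, contradicting $k_j\to0$. Thus $k_t=o(\varepsilon_t^2)$. The first inequality in (12) now gives $\nu_t^2=o(\varepsilon_t^2)$, and the bound on $h_t$ follows. □

The next lemma takes the place of a stable manifold theorem. Define the open sets $\mathcal T_\varepsilon=\{W\in\mathcal U:\nu_\varepsilon(W)<\eta\varepsilon\}$.

**Lemma 6.** *There is $\eta>0$ such that, for all small $\varepsilon$, all $\tau\in[\varepsilon-\eta\varepsilon^2,\varepsilon]$ and all $W,W'\in\mathcal T_\varepsilon$,*
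$$q_\tau\big(\chi(T_\varepsilon W')-\chi(T_\varepsilon W)\big)\le q_\varepsilon\big(\chi(W')-\chi(W)\big).$$

*Proof.* Constants in this proof do not depend on $\eta$, and primes denote values at $W'$. Put
$$\omega=\chi(W')-\chi(W),\quad J=\mathrm D\chi(W),\quad\tilde Q=J^{-T}QJ^{-1},\quad s=W-T_\varepsilon W,\quad\beta=\|H_\varepsilon\omega\|_{\tilde Q^{-1}}.$$
By (6) and Lemma 4(b,d),
$$\gamma,\ \gamma',\ \|u_\varepsilon\|,\ \|u_\varepsilon'\|,\ \|\omega\|_\varepsilon\le C\eta\sqrt\varepsilon,\qquad\|s\|,\|s'\|\le C\eta\varepsilon,\qquad\sqrt\varepsilon\,\|\omega\|_\varepsilon\le C\beta. \tag{13}$$

*Step 1: comparison of norms.* We have $Q\succeq\nabla^2P_\varepsilon=J^T\nabla^2\tilde P_\varepsilon J+O(\gamma)$. Lemma 4(c) then gives $q_\varepsilon(\zeta)\le\|\zeta\|_{\tilde Q}^2+C\sqrt\varepsilon\|\zeta\|_\varepsilon^2$ for every $\zeta$. Combine this with the lower bound in Lemma 4(b) and with $\|\zeta\|\le C\|\zeta\|_{\tilde Q}$. For small $\varepsilon$ we obtain
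$$\|\zeta\|_\varepsilon\le C\|\zeta\|_{\tilde Q},\qquad q_\varepsilon(\zeta)\le\tfrac32\|\zeta\|_{\tilde Q}^2. \tag{14}$$

*Step 2: comparison of weights.* The decomposition behind (8) gives $\Theta_b=R^TR$, where
$$R=\operatorname{diag}(R_1,\varepsilon^{-1/2}R_2)\,[U,U_\perp]^T.$$
Here $R_1,R_2$ are positive definite and analytic in $(x,z,\varepsilon)$ near $(0,z^*,0)$. The frame is analytic in $(x,N)$. Let $\kappa=\|\omega\|_\varepsilon/\sqrt\varepsilon\le C\eta$. Changing the frame and the diagonal factor separately, we get for every vector $v$
$$\|(R'-R)v\|\le C\varepsilon^{-1/2}\|\omega\|\|v\|+C(\|\omega_x\|+\|\omega_N\|/\varepsilon)\|Rv\|\le C\kappa\|Rv\|.$$
Therefore $(1-C\kappa)Q\preceq Q'\preceq(1+C\kappa)Q$.

*Step 3: comparison of steps.* Since $\nabla P_\varepsilon=J^T\Gamma$,
$$s'-s=Q^{-1}J^TH_\varepsilon\omega+Q^{-1}J^T(\Gamma'-\Gamma-H_\varepsilon\omega)+Q^{-1}(J'-J)^T\Gamma'+(Q'^{-1}-Q^{-1})\nabla P_\varepsilon(W').$$
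Each of the last three terms has $Q$-norm at most $C\eta\sqrt\varepsilon\|\omega\|_\varepsilon\le C\eta\beta$:

- For the first, integrate Lemma 4(c) along the chart segment, and use (13) and (14).
- The second is at most $C\|\omega\|\gamma'$.
- The third is at most $C\kappa\nu'\le C\kappa\eta\varepsilon$, by Step 2 with $\eta$ small.

The leading term has $Q$-norm $\beta$. In particular, $\|s'-s\|\le C\beta$.

*Step 4: the quadratic form.* Let $\omega^+=\chi(W'-s')-\chi(W-s)$. Then
$$\omega^+-\omega=[\chi(W'-s')-\chi(W'-s)]+[\chi(W'-s)-\chi(W')-\chi(W-s)+\chi(W)].$$
The first bracket is $-J(s'-s)+O((\|\omega\|+\|s\|+\|s'\|)\|s'-s\|)$, and the second is $O(\|s\|\|\omega\|)$. By (13), both errors have Euclidean norm at most $C\eta\sqrt\varepsilon\beta$. Their $\tilde Q$-norms are therefore at most $C\eta\beta$. With Step 3,
$$\omega^+=\omega-\tilde Q^{-1}H_\varepsilon\omega+e,\qquad\|e\|_{\tilde Q}\le C\eta\beta.$$
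Expanding $q_\varepsilon$ and using (14) gives
$$q_\varepsilon(\omega^+)\le q_\varepsilon(\omega)-2\beta^2+C\eta\beta^2+\tfrac32(1+C\eta)^2\beta^2.$$
Also $\|\omega^+\|_\varepsilon\le\|\omega\|_\varepsilon+C\beta$. So Lemma 4(b) and (13) give
$$q_\tau(\omega^+)-q_\varepsilon(\omega^+)\le C\eta\varepsilon\|\omega^+\|_\varepsilon^2\le C\eta\beta^2.$$
The total change is at most $(-\frac12+C\eta)\beta^2$, which is non-positive for small $\eta$. □

The last lemma handles the singular Jacobian. It says that, generically, no rank is lost after the first step. Let $r$ be the largest rank of $\mathrm D_\Theta\Psi$ over all data and weights. Then $\operatorname{rank}\mathrm DT_\varepsilon\le r$ everywhere. Let $F_n$ be the map $W^0\mapsto W^n$.

**Lemma 7.** *Fix a schedule. For almost every data set and every $n\ge1$, the derivative $\mathrm DF_n$ has rank $r$ almost everywhere.*

*Proof.* An analytic map on a connected open set attains its maximal rank almost everywhere. We use this fact repeatedly.

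*Step 1: a fixed point of rank $r$.* Fix $\varepsilon>0$. Take data and weights at which $\mathrm D\Psi$ has rank $r$, and let $W=\Psi(\Theta)$. The following changes preserve this rank:

1. Multiply all $y_i$ by one positive number. This multiplies $W$ by that number.
2. Replace $(X_i,y_i,\Theta_i)$ by $(\tau X_i,\tau y_i,\Theta_i/\tau^2)$, with $\tau>0$. This leaves $W$ unchanged.
3. Replace all $X_i$ by $X_iR$ and $\Theta_0$ by $R^T\Theta_0R$, with $R$ invertible. This replaces $W$ by $R^{-1}W$.

By changes 1 and 3, we can arrange that $\Theta_0=\operatorname{diag}(\theta_j)$ and $WW^T=\operatorname{diag}(\lambda_j/\theta_j)$. Here $0\le\lambda_j<\mu$ are fixed, and $\theta_j>0$ can be chosen freely. By change 2, each $\Theta_i$ can likewise be given any value $\theta>0$, with $A_iA_i^T=\lambda/\theta$ for a fixed $\lambda\ge0$.

For each such $\lambda$, choose $s\ge\varepsilon$ with
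$$(s^2-\varepsilon^2)\varphi_b'(s)/s=\lambda.$$
This is possible because the left side vanishes at $s=\varepsilon$ and tends to $\mu$ if $b=0$, or to $\infty$ otherwise. Set $\theta=\varphi_b'(s)/s$. Then $\lambda/\theta+\varepsilon^2=s^2$, so $\Theta=\Theta_\varepsilon(W)$.

At this point let $B=\mathrm D\pi(W)$ and $Y=-\nabla^2\Phi(\pi(W))\succ0$. Differentiating the optimality condition $\mathrm D\pi(W)^*\Theta=0$ gives $\mathrm D\Psi=-\frac12Q^{-1}B^*$. Since $\mathrm D\Theta_\varepsilon=-2YB$,
$$\mathrm D(T_\varepsilon\circ\Psi)=-\tfrac12Q^{-1}B^*YBQ^{-1}B^*.$$
Its kernel is $\ker(BQ^{-1}B^*)=\ker B^*$, so its rank is $r$. Apply joint analyticity and Fubini's theorem to each of the countably many $\varepsilon_n$. For almost every data set, each $T_{\varepsilon_n}\circ\Psi$ then has rank $r$ at almost every $\Theta$. Fix such data.

*Step 2: composition.* We use three standard facts about semialgebraic sets [5]:

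- The image of an open semialgebraic set under a smooth semialgebraic map has dimension equal to the maximal rank of the map.
- A set of dimension $r$ is locally an $r$-manifold outside a semialgebraic subset of smaller dimension.
- An $r$-dimensional semialgebraic subset of an $r$-manifold has non-empty interior in it.

Thus the image $\mathcal W$ of $\Psi$ has dimension $r$. Call a point of $\mathcal W$ *good* if $\mathcal W$ is an $r$-manifold near it and $\mathrm DT_{\varepsilon_n}$ is injective on the tangent space there. The other points form a semialgebraic set of dimension less than $r$. Otherwise they would contain a non-empty relatively open manifold piece of $\mathcal W$. On the open preimage of that piece under $\Psi$, the map $T_{\varepsilon_n}\circ\Psi$ would have rank less than $r$, contrary to Step 1.

The map $F_1=T_{\varepsilon_0}$ attains rank $r$ by Step 1. If $F_n$ attains rank $r$, then the image of its rank-$r$ points is an $r$-dimensional subset of $\mathcal W$. This image contains a good point, so $F_{n+1}=T_{\varepsilon_n}\circ F_n$ attains rank $r$. Induction completes the proof. □

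**Theorem 1.** *Let $\Delta_t=O(\varepsilon_t^{5/2})$. For every data set and every start, all limit points of Algorithm 1 are stationary for (1), and $|P(W^t)-P^*|=o(\sqrt{\varepsilon_t})$. For $\varepsilon_t=(t+1)^{-2/3}$, this rate is $o(t^{-1/3})$.*

*Proof.* We use the Łojasiewicz inequality [6, Theorem 3.1]. Near each stationary point $\bar V$, the continuous subanalytic function $P$ satisfies
$$|P(V)-P(\bar V)|^\theta\le C\operatorname{dist}(0,\partial P(V))$$
for some $\theta<1$. Near other points the inequality is immediate. Since $P$ is coercive, its level set at $P^*$ is compact. Hence there is $p\in(1,2]$ such that $|P(V)-P^*|\le C\operatorname{dist}(0,\partial P(V))^p$ whenever $|P(V)-P^*|$ is small.

Let $V$ minimize $P+\mu\|\cdot-W^t\|^2$, and put $\ell=\|V-W^t\|$. Then $\operatorname{dist}(0,\partial P(V))\le2\mu\ell$. By (2) and (3),
$$P(V)+\mu\ell^2\le P_{\varepsilon_t}(W^t)\le P(V)+C\varepsilon_t+\gamma_t\ell+\tfrac\mu2\ell^2.$$
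With $b_t=\gamma_t+\sqrt{\varepsilon_t}$, this gives $\ell\le Cb_t$ and $0\le P_{\varepsilon_t}(W^t)-P(V)\le Cb_t^2$.

If $t$ is large and $b_t$ is small, the Łojasiewicz inequality applies at $V$ and yields $E_t\le Cb_t^p$. In the remaining cases $b_t$ is bounded below, so the same bound holds with a larger $C$. Since $3-p/2<5/2$, Lemma 2 applies. Finally, $-C\varepsilon_t\le P(W^t)-P^*\le E_t$. □

**Theorem 2.** *Suppose that all stationary points are regular, as holds for almost every data set. For every admissible schedule and every start, the whole sequence $W^t$ converges to a stationary point of (1).*

*Proof.* Stationary points are isolated. Indeed, a stationary point $\bar W\in\mathcal U$ has its own curve $\bar W(\varepsilon)$ of critical points. Lemma 4(d) forces $\bar W(\varepsilon)=W(\varepsilon)$, so $\bar W=W^*$.

We claim that $E_t\le C(\gamma_t^2+\varepsilon_t)$. Otherwise $E_t/(\gamma_t^2+\varepsilon_t)\to\infty$ along a subsequence on which $W^t$ converges, say to $W^*$. Then $\gamma_t\to0$ along it, so $W^*$ is stationary by (4), and $P(W^*)=P^*$. Lemma 4 gives
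$$E_t=h_{\varepsilon_t}(W^t)+P_{\varepsilon_t}(W(\varepsilon_t))-P(W^*)\le C(\gamma_t^2+\varepsilon_t),$$
a contradiction.

By Lemma 2 with $p=2$, all limit points are stationary. The sequence is bounded and its steps tend to zero, so its limit set is connected. That set is therefore a single point. □

**Theorem 3.** *Fix an admissible schedule. For almost every data set and almost every start, Algorithm 1 converges to a point $W^*$ satisfying*
$$P(W)\ge P(W^*)+c\|W-W^*\|^2\quad\text{for all }W\text{ near }W^*.$$
*Moreover, for some matrix $Z$,*
$$W^t=W^*+\varepsilon_tZ+o(\varepsilon_t).$$
*If $\operatorname{rank}W^*<\min(d,K)$ or some task is fitted exactly, then $Z\neq0$, so the error has exact order $\varepsilon_t$.*

*Proof.* Take data satisfying Lemmas 3 and 7. By Theorem 2, every orbit converges to one of countably many stationary points. Let $W^*$ be one at which $\nabla^2f(0)$ has a negative eigenvalue. By Lemma 5, each start attracted to $W^*$ belongs, for all large $n$, to the Borel set
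$$\Omega_n=\{W^0:F_t(W^0)\in\mathcal T_{\varepsilon_t}\text{ for all }t\ge n\}.$$
We show that $\Omega_n$ is null for large $n$.

For two starts in $\Omega_n$, let $\omega_t$ be the chart difference of their iterates. By Lemma 6, $q_{\varepsilon_t}(\omega_t)$ is non-increasing for $t\ge n$. By (13) and Lemma 4(b), it tends to zero. Hence
$$q_{\varepsilon_t}(\omega_t)\ge0\qquad(t\ge n). \tag{15}$$

Suppose that $\Omega_n$ has positive measure. Choose a Lebesgue density point $W^0\in\Omega_n$ at which $\mathrm DF_{n+1}$ has rank $r$. For every direction $V$, there are points $W^0+s_jV_j\in\Omega_n$ with $s_j\downarrow0$ and $V_j\to V$. Apply (15) at $t=n+1$ to these points and $W^0$, divide by $s_j^2$, and pass to the limit. This shows that $q_{\varepsilon_{n+1}}\ge0$ on the range of $\mathrm D(\chi\circ F_{n+1})(W^0)$.

That range has dimension $r$. It is contained in the range of $\mathrm D(\chi\circ T_{\varepsilon_n})(W^n)$, whose dimension is at most $r$. The two ranges are therefore equal.

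On the other hand, (10) provides $\omega=(\omega_x,0)$ with $q_{\varepsilon_n}(\omega)<0$ for large $n$. For small $s$, both $W^n$ and $\chi^{-1}(\chi(W^n)+s\omega)$ lie in the open set $\mathcal T_{\varepsilon_n}$. Apply Lemma 6 to this pair, divide by $s^2$, and let $s\to0$. We obtain a vector in the range of $\mathrm D(\chi\circ T_{\varepsilon_n})(W^n)$ on which $q_{\varepsilon_{n+1}}$ is negative. This is a contradiction.

Thus, for almost every start, the limit has $\nabla^2f(0)\succ0$. This holds vacuously if $x$ has no coordinates. By (8) and (R1), near the origin
$$\tilde P_0(x,N)=f(x)-\langle\Lambda,N\rangle+\sum_b\mu_b\|N_b\|_*+O(\|x\|\|N\|+\|N\|^2)\ge f(0)+c\|x\|^2+c\|N\|.$$
This proves quadratic growth.

Finally, (11) and Lemma 4(b) give
$$h_\varepsilon(W)\ge c\|W-W(\varepsilon)\|^2\quad\text{whenever }\|u_\varepsilon(W)\|\text{ is small}. \tag{16}$$
Lemma 5, (6) and Lemma 4(d) show that $u_{\varepsilon_t}(W^t)\to0$. So (16) and Lemma 5 give $W^t=W(\varepsilon_t)+o(\varepsilon_t)$. Take $Z=W'(0)$ and use Lemma 4(a). □

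### 4.1 Extension to general penalties

The proofs use only the following properties:

- Each $\varphi_b$ is analytic on a neighborhood of $[0,\infty)$, with $\varphi_b(0)=0$, $\varphi_b'>0$ and $-C\le\varphi_b''\le0$.
- Each $\varphi_b'$ is semialgebraic, and $\varphi_0$ is unbounded.

The theorems therefore hold for $T_\varepsilon$ with any such functions. Examples are $(1+s)^\theta-1$ with rational $\theta\in(0,1]$, and logarithmic losses. The constants in (2), in (3) and in the proximal step of Theorem 1 change accordingly. In Lemma 7, change 1 is used to make every $\lambda$ small enough for the scalar equations to be solvable.

## 5 COMPUTATIONAL COMPLEXITY

Once $X_i^TX_i$, $X_i^Ty_i$ and $\|y_i\|^2$ are stored, one iteration costs $O(Kd^3)$, as in [19]. Theorem 3 gives error $O((\log t)/t)$ for the schedule $\log(t+3)/(t+3)$. The dominant error is the smoothing bias $W(\varepsilon_t)-W^*$. Since the curve is analytic at zero, Richardson extrapolation [2, 9] of growing order can remove this bias.

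> **Algorithm 2** Re-weighted method with extrapolated output
>
> **Input:** The data, a start $W^0$, $\alpha\in(0,1)$ and an integer $n$.
>
> 1. Run Algorithm 1 in consecutive stages $j=1,\dots,2n$. Stage $j$ makes $\lceil j^{1+2\alpha}\rceil$ steps with smoothing $\tau_j=j^{-\alpha}$. Let $V_j$ be the resulting iterate.
> 2. For $n\le j\le2n$, set $\ell_j=\prod_{n\le i\le2n,\ i\neq j}\tau_i/(\tau_i-\tau_j)$.
>
> **Output:** $\hat W_n=\sum_{j=n}^{2n}\ell_jV_j$.

**Theorem 4.** *Fix $\alpha\in(0,1)$. For almost every data set and almost every start, there is a strict local minimizer $W^*$ of (1) with $\|\hat W_n-W^*\|\le e^{-n}$ for all large $n$. Accuracy $\delta$ therefore takes $O(\log^{2+2\alpha}(1/\delta))$ iterations as $\delta\to0$.*

*Proof.* The schedule with infinitely many stages is admissible, because $(j+1)^\alpha-j^\alpha\to0$. Let $W^*$ be the limit given by Theorem 3.

For large $j$, inequality (16) with $\varepsilon=\tau_j$ applies throughout stage $j$. It also applies at $V_j$, since $u_{\tau_j}(V_j)=u_{\tau_{j+1}}(V_j)+O(1/j)\to0$. By (5), (6) and Lemma 4(e), each step of the stage multiplies $h_{\tau_j}$ by at most $1-c\tau_j$. Hence
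$$\|V_j-W(\tau_j)\|\le C\exp(-cj^{1+\alpha}).$$

For $n\le i,j\le2n$, we have $|\tau_i-\tau_j|\ge\alpha(2n)^{-1-\alpha}|i-j|$ and $\tau_i\le n^{-\alpha}$. Therefore
$$\sum_j|\ell_j|\le\Big(\frac{4n}\alpha\Big)^n\sum_{j=n}^{2n}\frac1{(j-n)!\,(2n-j)!}=\Big(\frac{4n}\alpha\Big)^n\frac{2^n}{n!}\le\Big(\frac{8e}\alpha\Big)^n.$$

The sum $\sum_j\ell_jW(\tau_j)$ is the value at zero of the Lagrange interpolant of $W(\cdot)$. Apply the interpolation remainder formula and Cauchy's estimates to each entry. They bound the distance of this sum from $W^*$ by $(Cn^{-\alpha})^{n+1}$. Altogether,
$$\|\hat W_n-W^*\|\le(Cn^{-\alpha})^{n+1}+C(8e/\alpha)^n\exp(-cn^{1+\alpha}).$$
This is at most $e^{-n}$ for large $n$. The $2n$ stages contain $O(n^{2+2\alpha})$ iterations. □

## 6 CONCLUSION

With vanishing smoothing, the stationarity guarantee of [19] holds for the non-smooth objective on every data set. For almost all data and starts, it strengthens to convergence to a strict local minimizer, with a first-order error expansion and polylogarithmic complexity after extrapolation.

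The rates are asymptotic, their constants depend on the instance, and global optimality is not claimed. Theorems 3 and 4 apply with probability one to data with a joint density, started from any random perturbation, with a density, of the initialization in [19]. They do not cover prescribed null sets, such as tasks sharing one design matrix, although Theorem 1 still applies there. Whether the whole sequence converges on every data set remains open.
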